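\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\osc}{osc}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{#1}\ }

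\title{Robust utility with a superlinear penalty: exact tests for the existence of an optimal model and for the BSDE characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the robust utility problem of Faidi, Matoussi and Mnif with a time consistent penalty in a Brownian filtration. Their description of the value process by a backward stochastic differential equation (BSDE) requires the convex penalty function $h$ to grow at least quadratically. We allow every superlinear $h$. The utilities have all exponential moments, and the data have a concave modulus of continuity $\rho$ under shifts of the Brownian path. The discount rate is nonnegative and bounded; for finite $\rho$ it is deterministic unless the utilities are bounded. We obtain two integral tests on the pair $(h,\rho)$. The weaker one is necessary and sufficient for an optimal model to exist for all such data. Under it, every optimal model is equivalent to the reference measure and the value process solves the BSDE. The stronger one is necessary and sufficient for the value process to be, for all such data, the only solution with the regularity of the data. When $h$ grows at least quadratically, both tests hold with $\rho\equiv\infty$ and the original theorem is recovered.
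\end{abstract}

\noindent{\bf Key words:} Robust stochastic control, model uncertainty, time consistent penalty, superquadratic BSDEs, BMO martingales.

\medskip
\noindent{\bf MSC Classification (2020):} 93E20, 60H10, 60G30, 91B16.

\section{Introduction}

An agent who distrusts a reference probability $P$ can evaluate a position by its expected utility under the least favourable model $Q$, after charging each model a penalty for its distance from $P$. Two questions arise. One is whether a least favourable model exists and has the same null sets as $P$. The other is whether the resulting value process is determined by a backward equation. Both answers depend on the price that the penalty puts on large changes of drift.

\paragraph{Literature review.}
The entropic penalty goes back to Hansen and Sargent \cite{HS} and was treated by stochastic control methods in \cite{BMS}. In a Brownian filtration, time consistency leads to penalties that integrate a convex function of the drift $\eta$ of the model \cite{DPR}. For the penalty $\int h(\eta_s)ds$, Faidi, Matoussi and Mnif \cite{FMM} assume that
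\begin{equation}\label{quad}
h(x)\ge\kappa_1|x|^2-\kappa_2\qquad\text{for some }\kappa_1,\kappa_2>0
\end{equation}
and that the utilities have exponential moments of all orders. Their main theorem says that the value process is the unique solution of a quadratic BSDE and that the optimal model is equivalent to $P$. Fan, Hu and Tang \cite{FHT} prove representation and attainment for random penalties, and for less integrable endowments when the penalty grows faster. All their penalties satisfy \eqref{quad}. The uniqueness results \cite{BH,DHR1,DHR2} also concern generators of at most quadratic growth, which is the dual form of \eqref{quad}.

If \eqref{quad} fails, Delbaen, Hu and Bao \cite{DHB} show that some bounded endowments have no optimal model, that the BSDE may have no bounded solution, and that a bounded solution is never unique. The value can still be described as a minimal supersolution, up to sign \cite{DKRT}, and the class of models can be enlarged by singular measures \cite{BLT}. True solutions are known for Markovian data \cite{DHB,MR}, and for path dependent data that are Lipschitz \cite{CS} or have a bounded Malliavin derivative \cite{CN}. In the last two cases the control process $Z$ is bounded, so the optimal drift is bounded too.

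\paragraph{Main contributions.}
We consider the problem
\[
\inf_Q\ \E_Q\Big[S_T\xi+\int_0^TS_s\big(U_s+h(\eta_s)\big)ds\Big],\qquad S_t=\exp\Big(-\int_0^t\delta_sds\Big),
\]
over $Q\ll P$, for any lower semicontinuous convex $h\ge0$ with $h(0)=0$ and superlinear growth. Superlinearity only says that the generator $g=h^*$ is finite. We assume no symmetry, smoothness or doubling property. The integrability assumptions of \cite{FMM} are kept. In addition, the data have a concave modulus $\rho$ under shifts of the path, where $\rho\equiv\infty$ means that nothing is required. For finite $\rho$, the rate $\delta$ may be random only if the utilities are bounded. Put
\[
m(\lambda)=\inf\{|z|:\ |z|\ge1,\ g(z)\ge\lambda|z|^2\},\qquad \rho^*(M)=\sup_{r\ge0}\big(\rho(r)-Mr\big),
\]
with the conventions $\inf\emptyset=\infty$ and $\rho^*(\infty)=0$. The two tests are
\begin{enumerate}
\item[\textbf{(T1)}] $\displaystyle\int^\infty\rho^*\big(c\,m(\lambda)\big)\,d\lambda<\infty$ for every $c>0$,
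\item[\textbf{(T2)}] $\displaystyle\int^\infty\lambda\,\rho^*\big(c\,m(\lambda)\big)^2\,d\lambda<\infty$ for every $c>0$.
\end{enumerate}
Each integral is required to converge on some neighbourhood of infinity, and (T1) implies (T2). We prove the following.
\begin{itemize}
\item Under (T2), optimal models exist, all of them are equivalent to $P$, and the value process solves the BSDE (Theorem \ref{exist}). If (T2) fails, some bounded $\xi$ whose modulus is a multiple of $\rho$ has no optimal model (Theorem \ref{nomodel}).
\item Under (T1), the value process is the only solution with the integrability and the modulus of the data (Theorem \ref{unique}). If (T1) fails, there is a second such solution even for zero data (Theorem \ref{nonunique}).
\end{itemize}
Thus (T1) describes exactly the pairs $(h,\rho)$ to which the full statement of \cite{FMM} extends, with uniqueness understood in this class. The two tests differ. For $h(x)=|x|^q/q$, $1<q<2$, and $\rho(r)=r^{2-q}(\log\frac1r)^{-b}$ near $0$, they read $b>q-1$ and $b>(q-1)/2$.

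Both positive results come from one estimate. A solution with modulus $\rho$ lies within $\rho^*(M)$ of a subsolution whose control is bounded by $M$. Under the candidate optimal model their difference is a bounded submartingale, and this bounds the energy of $Z$ above the level $M$ by $\rho^*(M)^2$. The tests arise when this bound is summed over levels.

Section 2 gives the setting and proves that the tests are sufficient. Section 3 proves that they are necessary, compares the results with earlier ones and gives examples. Some technical lemmas are proved in the Appendix.

\section{Class of superlinear penalties}

\subsection{The setting}

Let $W$ be the canonical process on $\Omega=C_0([0,T];\R^d)$, let $P$ be the Wiener measure and let $(\Fc_t)$ be the augmented filtration. We write $\E=\E_P$ and $X^*=\sup_t|X_t|$. The space $L^{\exp}$ consists of the random variables $F$ with $\E e^{\lambda|F|}<\infty$ for all $\lambda>0$. The space $D_0^{\exp}$ consists of the continuous adapted processes $X$ with $X^*\in L^{\exp}$, and $\Hc^p$ of the progressive processes $Z$ with $\E(\int_0^T|Z_s|^2ds)^{p/2}<\infty$. Throughout the paper we assume:
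\begin{enumerate}
\item[\textbf{(H)}] $h:\R^d\to[0,\infty]$ is convex and lower semicontinuous, $h(0)=0$, and $h(x)/|x|\to\infty$ as $|x|\to\infty$.
\end{enumerate}
The conjugate $g=h^*$ is then finite and convex, and $g\ge0=g(0)$. Let $G(r)=\max_{|z|\le r}g(z)=\max_{|z|=r}g(z)$, and let $|\partial g(z)|$ be the largest norm of a subgradient at $z$. The subgradient inequality gives
\begin{equation}\label{subgrad}
|\partial g(z)|\le G(|z|+s)/s\qquad\text{for all }s>0.
\end{equation}

A \emph{model} is a probability $Q\ll P$. Its density process satisfies $dL=L\,\eta\cdot dW$ for a progressive process $\eta$, called its \emph{drift}. The process $W^Q=W-\int\eta\,ds$ is a $Q$-Brownian motion. We use the classical relations
\begin{equation}\label{entropy}
H(Q|P)=\tfrac12\E_Q\int_0^T|\eta_s|^2ds,\qquad \E_QF\le H(Q|P)+\log\E e^F\quad(F\ge0)
\end{equation}
for the relative entropy. Let $\Qc$ be the set of models with $\E_Q\int_0^Th(\eta_s)ds<\infty$.

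For a deterministic $u\in L^2([0,T];\R^d)$ put $\|u\|_1=\int_0^T|u_s|ds$ and $F^u(\omega)=F(\omega+\int_0^\cdot u_sds)$. By the Cameron--Martin theorem, this shift respects almost sure equality and preserves $L^{\exp}$. If $F$ is $\Fc_t$-measurable, then $F^u=F^{u\one_{[0,t]}}$.

\begin{Definition}
A \emph{modulus} is either a continuous, concave, nondecreasing function $\rho:[0,\infty)\to[0,\infty)$, or $\rho\equiv\infty$. A random variable $F$ \emph{has modulus} $\rho$ if $|F^u-F|\le\rho(\|u\|_1)$ a.s.\ for each $u$. If $\rho(r)=Mr$, we call $F$ \emph{$M$-Lipschitz}.
\end{Definition}

A functional with modulus $\rho$ for the uniform norm on $\Omega$ has modulus $\rho$ in this sense. By concavity,
\begin{equation}\label{biconj}
\rho(r)=\inf_{0\le M<\infty}\big(Mr+\rho^*(M)\big).
\end{equation}
Suppose that $F$ has modulus $\rho$ and that $M$ and $\rho^*(M)$ are finite. Set $F^{[M]}=\esssup_u(F^u-M\|u\|_1)$. Shifts commute with essential suprema, so
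\begin{equation}\label{supconv}
F\le F^{[M]}\le F+\rho^*(M)\quad\text{and}\quad F^{[M]}\text{ is $M$-Lipschitz.}
\end{equation}

The data are a random variable $\xi$ and progressive processes $U$ and $\delta$. Put $R=|\xi|+\int_0^T|U_s|ds$ and $\Lambda=1+\|R\|_\infty\in[1,\infty]$. With the convention $\infty\cdot0=0$, define
\[
\osc(u)=\Big\|\,|\xi^u-\xi|+\int_0^T|U^u_s-U_s|ds+\Lambda\int_0^T|\delta^u_s-\delta_s|ds\Big\|_\infty .
\]
Our assumptions on the data are:
\begin{enumerate}
\item[\textbf{(A1)}] $\delta$ is nonnegative and bounded.
\item[\textbf{(A2)}] $R\in L^{\exp}$.
\item[\textbf{(A3)}] There is $C_0>0$ such that $\osc(u)\le C_0\rho(\|u\|_1)$ for all $u$.
\end{enumerate}
The first two are those of \cite{FMM}. The third is void if $\rho\equiv\infty$.

\begin{Remark}\label{tests}
Put $M_k=m(2^k)$. This sequence is nondecreasing and tends to infinity. Since $\rho^*$ is nonincreasing, (T1) and (T2) say respectively that, for each $c>0$, a tail of the series
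\[
\sum_k2^k\rho^*(cM_k),\qquad\sum_k\big(2^k\rho^*(cM_k)\big)^2
\]
converges. Hence (T1) implies (T2). Neither test changes if $\rho$ is multiplied by a positive constant.

By conjugation, \eqref{quad} holds if and only if $g$ grows at most quadratically, that is, if and only if $M_k=\infty$ for large $k$. We call this the \emph{quadratic case}. In it, both tests hold for every $\rho$. Outside it, both fail for $\rho\equiv\infty$. For $\rho(r)=r$, both hold for every $h$.
\end{Remark}

The next lemma is proved in the Appendix.

\begin{Lemma}\label{integr}
Assume (T2). If $F\in L^{\exp}$ has modulus $C\rho$ for some $C>0$, then $F\in L^1(Q)$ for all $Q\in\Qc$.
\end{Lemma}

Under (A1)--(A3) and (T2) the lemma applies to $R$. In that case, and also whenever the data are bounded, we can define for $Q\in\Qc$
\begin{align*}
\Gamma_t(Q)&=S_t^{-1}\E_Q\Big[S_T\xi+\int_t^TS_s\big(U_s+h(\eta_s)\big)ds\,\Big|\,\Fc_t\Big],\\
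V_t&=\essinf\big\{\Gamma_t(Q):\ Q\in\Qc,\ Q\sim P\text{ on }\Fc_t\big\}.
\end{align*}
We call $V$ the \emph{value process}. A model $Q\in\Qc$ is \emph{optimal} if $\Gamma_0(Q)=V_0$. This is the problem of \cite[Section 3]{FMM} after an integration by parts in the penalty. Our $U,\xi,h$ stand for their $\alpha U,\bar\alpha\bar U_T,\beta h$. The associated BSDE is
\begin{equation}\label{bsde}
dY_t=\big(\delta_tY_t-U_t+g(Z_t)\big)dt-Z_t\cdot dW_t,\qquad Y_T=\xi .
\end{equation}
In a solution, $Y$ is continuous and adapted, $Z$ is progressive, and $\int_0^T(|Z_s|^2+g(Z_s))ds<\infty$ a.s. To each solution we attach the process
\[
X_t=Y_t+\int_0^t(U_s-\delta_sY_s)ds,\qquad\text{which satisfies}\quad dX_t=g(Z_t)dt-Z_t\cdot dW_t .
\]
If $u$ vanishes after time $s$, the shift does not change the increments of $W$ on $[s,T]$. So on that interval $(Y^u,Z^u)$ solves \eqref{bsde} with data $(\xi^u,U^u,\delta^u)$.

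\begin{Definition}
A solution is \emph{$\rho$-regular} if $Y\in D_0^{\exp}$ and there is a constant $C>0$ such that $Y_t$ and $X_t$ have modulus $C\rho$ for every $t$.
\end{Definition}

Under (A1)--(A3), the condition on $X$ follows from that on $Y$ if $\delta$ is deterministic or $Y$ is bounded. For a $\rho$-regular solution, $X$ is a submartingale in $D_0^{\exp}$. The Garsia--Neveu inequality \cite[Chapter VI]{DM} and the Burkholder--Davis--Gundy inequality therefore give
\begin{equation}\label{moments}
\int_0^Tg(Z_s)ds\in L^p(P)\quad\text{and}\quad Z\in\Hc^p\qquad\text{for all }1\le p<\infty.
\end{equation}
In particular, for $\rho\equiv\infty$ the $\rho$-regular solutions are the solutions in $D_0^{\exp}\times\Hc^p$ considered in \cite{FMM}.

\subsection{Estimates for regular solutions}

In this subsection (A1) and (A2) hold, and $(Y,Z)$ is a $\rho$-regular solution with constant $C$. We write
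\[
\eps(M)=(C\rho)^*(M)=C\rho^*(M/C).
\]
The first lemma carries the sup-convolution of viscosity theory \cite{CIL} over to \eqref{bsde}. The way we identify the increasing process follows \cite[Theorem 2.1]{DHB}.

\begin{Lemma}\label{regul}
Let $M$ and $\eps(M)$ be finite. There is an RCLL process $\bar X=\bar X_0+A-\int\bar Z\cdot dW$, with $A$ predictable, such that
\[
0\le\bar X-X\le\eps(M),\qquad|\bar Z|\le M,\qquad A-\int_0^\cdot g(\bar Z_s)ds\ \text{ is nondecreasing.}
\]
\end{Lemma}

\begin{proof}
Let $h(x)<\infty$ and let $Q^x$ be the model with constant drift $x$. Fix $s<t$ and a function $u$ that vanishes after $s$. On $[s,T]$, the process $X^u_r+h(x)r$ has $Q^x$-drift $g(Z^u)-x\cdot Z^u+h(x)\ge0$. Also $(X^u)^*\le X^*+C\rho(\|u\|_1)\in L^1(Q^x)$. Hence
\[
X^u_s-M\|u\|_1\le\E_{Q^x}\big[X_t^u-M\|u\|_1\,\big|\,\Fc_s\big]+h(x)(t-s)\le\E_{Q^x}\big[X_t^{[M]}\,\big|\,\Fc_s\big]+h(x)(t-s).
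\]
Such functions $u$ suffice to compute $X_s^{[M]}$. So $X_t^{[M]}+h(x)t$ is a $Q^x$-submartingale.

In particular $X^{[M]}$ is a $P$-submartingale. Let $\bar X_t$ be its right limit along the rationals for $t<T$, and let $\bar X_T=X_T^{[M]}$. By \eqref{supconv} and the continuity of $X$, we have $0\le\bar X-X\le\eps(M)$, and each $\bar X_t$ is $M$-Lipschitz. The submartingale properties pass to $\bar X$ by dominated convergence. Write the Doob--Meyer decomposition under $P$ as $\bar X=\bar X_0+A-\int\bar Z\cdot dW$. Since $\bar X^*\in L^2$, we have $A_T\in L^2$ and $\bar Z\in\Hc^2$. Lemma \ref{lip} gives $|\bar Z|\le M$.

By uniqueness of the canonical decomposition under $Q^x$, the process $A-\int(x\cdot\bar Z-h(x))ds$ is nondecreasing. Let $(x,h(x))$ run through a countable dense subset of the graph of $h$ over $\{h<\infty\}$. We find that the absolutely continuous part of $dA$ has density at least $g(\bar Z)$. The singular part is nonnegative, which completes the proof.
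\end{proof}

A \emph{selection} is a progressive process $\eta$ with $\eta\in\partial g(Z)$, $dt\otimes dP$-a.e. The subgradient of least norm gives one.

\begin{Proposition}\label{energy}
Let $\eta$ be a selection and $B$ a progressive set such that $\int_0^T|\eta_s|^2\one_Bds$ is bounded. Let $Q$ be the model with drift $\eta\one_B$. If $M$ and $\eps(M)$ are finite, then for all stopping times $\sigma\le\tau\le T$,
\[
\E_Q\Big[\int_\sigma^\tau\big((|Z_s|-M)^+\big)^2ds\,\Big|\,\Fc_\sigma\Big]\le\eps(M)^2+2\eps(M)\,\E_Q\Big[\int_\sigma^\tau g(Z_s)\one_{B^c}ds\,\Big|\,\Fc_\sigma\Big].
\]
\end{Proposition}

\begin{proof}
Let $D=\bar X-X$, which takes values in $[0,\eps(M)]$. We have
\[
dD=\Big[dA-\big(g(Z)+\one_B\,\eta\cdot(\bar Z-Z)\big)dt\Big]-(\bar Z-Z)\cdot dW^Q .
\]
The bracket is at least $-g(Z)\one_{B^c}dt$. On $B$ this follows from $dA\ge g(\bar Z)dt$ and the subgradient inequality, and on $B^c$ from $dA\ge0$. By It\^o's formula,
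\[
d(D^2)\ge|\bar Z-Z|^2dt-2\eps(M)g(Z)\one_{B^c}dt-2D_-(\bar Z-Z)\cdot dW^Q .
\]
Localize the stochastic integral, take conditional expectations and use monotone convergence. The claim follows because $|\bar Z-Z|\ge(|Z|-M)^+$.
\end{proof}

We now prepare the summation over levels. Suppose that (T2) holds and that we are not in the quadratic case. Put $\eps_k=\eps(M_k/4)$. Choose $k_0$ such that $M_{k_0}\ge2$ and
\[
K:=T\,G(M_{k_0})^2+\sum_{k\ge k_0}4^{k+4}\eps_k^2<\infty .
\]
For $k\ge k_0$ let $O_k=\{z:M_k<2|z|\le M_{k+1}\}$. By the definition of $M_{k+1}$, we have $G(r)\le2^{k+1}r^2$ for $1\le r\le M_{k+1}$. Using \eqref{subgrad} with $s=|z|$, we get
\begin{equation}\label{ring}
g(z)\le2^{k+1}|z|^2,\qquad|\partial g(z)|\le2^{k+3}|z|,\qquad|z|\le2(|z|-M_k/4)^+\qquad\text{on }O_k.
\end{equation}
Define
\[
\Phi(z)=G(M_{k_0})^2+\sum_{k\ge k_0}4^{k+3}|z|^2\one_{O_k}(z).
\]
This function is nondecreasing and left continuous in $|z|$, hence lower semicontinuous. By \eqref{ring}, and by \eqref{subgrad} with $s=1$ when $2|z|\le M_{k_0}$,
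\begin{equation}\label{Phi}
|\partial g(z)|^2\le\Phi(z)\le G(M_{k_0})^2+\sum_{k\ge k_0}4^{k+4}\big((|z|-M_k/4)^+\big)^2 .
\end{equation}
The first inequality holds, with the same $\Phi$, for every convex function between $0$ and $g$, since \eqref{subgrad} does.

\subsection{Existence of an optimal model}

We start with a verification result. It uses the condition
\begin{equation}\label{E}
\int_0^T|\partial g(Z_s)|^2ds<\infty\qquad P\text{-a.s.}
\end{equation}
In the quadratic case every solution satisfies \eqref{E}, because \eqref{subgrad} shows that $|\partial g|$ has linear growth.

\begin{Proposition}\label{verif}
Assume (A1)--(A3) and (T2). Let $(Y,Z)$ be a $\rho$-regular solution that satisfies \eqref{E}. Then:
\begin{enumerate}
\item Every selection is the drift of a model in $\Qc$ that is equivalent to $P$ and has finite entropy.
\item $Y=V$, and the optimal models are exactly the models in part 1.
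\item $|Y_t^u-Y_t|\le\osc(u\one_{[0,t]})$ for all $t$ and $u$.
\end{enumerate}
\end{Proposition}

\begin{proof}
1. Let $\eta$ be a selection and put $\tau_j=\inf\{t:\int_0^t(|\eta_s|^2+|Z_s|^2)ds\ge j\}\wedge T$. By \eqref{E}, almost surely $\tau_j=T$ for large $j$. Let $Q_j$ be the model with drift $\eta\one_{[0,\tau_j]}$. Since $g(Z)+h(\eta)=\eta\cdot Z$,
\begin{equation}\label{mart}
X_0=\E_{Q_j}\Big[X_{\tau_j}+\int_0^{\tau_j}h(\eta_s)ds\Big].
\end{equation}
We claim that $H(Q_j|P)$ is bounded in $j$. In the quadratic case we argue as in \cite{DHR1}: \eqref{mart}, \eqref{quad} and \eqref{entropy} give
\[
X_0\ge\kappa_1H(Q_j|P)-\kappa_2T-\kappa_1\log\E e^{X^*/\kappa_1}.
\]
Otherwise, apply Proposition \ref{energy} with $B=[0,\tau_j]$, $\sigma=0$, $\tau=\tau_j$ and $M=M_k/4$. Summing over $k$ with the help of \eqref{Phi} gives $2H(Q_j|P)\le K$.

The densities $\Ec(\int\eta\cdot dW)_{\tau_j}$ are therefore uniformly integrable. Their limit is strictly positive and defines a model $Q^*\sim P$ with drift $\eta$. Its entropy is finite by Fatou's lemma, so $X^*\in L^1(Q^*)$. Since $Q^*=Q_j$ on $\Fc_{\tau_j}$, \eqref{mart} and monotone convergence show that $Q^*\in\Qc$.

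2. Let $Q\in\Qc$ have drift $\zeta$ and density process $L$. By Lemma \ref{integr}, $R$ and $Y^*$ belong to $L^1(Q)$. It\^o's formula for $SY$ and localization give
\begin{equation}\label{gap}
\Gamma_t(Q)-Y_t=S_t^{-1}\E_Q\Big[\int_t^TS_s\big(g(Z_s)+h(\zeta_s)-\zeta_s\cdot Z_s\big)ds\,\Big|\,\Fc_t\Big].
\end{equation}
The integrand is nonnegative, and it vanishes exactly when $\zeta\in\partial g(Z)$. Hence $Y=V$ and the models of part 1 are optimal. Conversely, if $Q$ is optimal, then $\zeta\in\partial g(Z)$ holds $dt\otimes dP$-a.e.\ on $\{L>0\}$. So $\zeta$ agrees on this set with a selection $\eta$. Then $dL=L\eta\cdot dW$, which gives $L=\Ec(\int\eta\cdot dW)$.

3. We may assume that $u$ vanishes after $t$ and that $\osc(u)<\infty$. From $Y=V$ and $h,\delta\ge0$ we get $|Y|\le\Lambda$. Let $\eta$ and $Q^*$ be as in part 1. On $[t,T]$ the process
\[
S(Y^u-Y)+\int_t^\cdot S_s\big(U_s^u-U_s-(\delta^u_s-\delta_s)Y^u_s\big)ds
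\]
has $Q^*$-drift $S\,(g(Z^u)-g(Z)-\eta\cdot(Z^u-Z))\ge0$. It is dominated by an element of $L^{\exp}\subset L^1(Q^*)$, so it is a submartingale. Therefore $Y_t^u-Y_t\le\osc(u)$. For the opposite bound, apply this to $-u$, shift the result by $u$, and note that $\osc(-u)=\osc(u)$.
\end{proof}

We recall the result of Briand and Hu \cite[Corollary 6]{BH}. Let a progressive generator $f(t,y,z)$ be uniformly Lipschitz in $y$ and convex (or concave) in $z$, with $|f|\le a_t+\nu|y|+\nu|z|^2$ for a constant $\nu$. If $|\xi|+\int_0^Ta_tdt\in L^{\exp}$, then the BSDE with generator $f$ and terminal value $\xi$ has a unique solution with $Y\in D_0^{\exp}$ and $Z\in\Hc^p$ for all $p$.

\begin{Theorem}\label{exist}
Assume (H), (A1)--(A3) and (T2). Then $V$ has a continuous version, and there is $Z\in\bigcap_p\Hc^p$ such that $(V,Z)$ is a $\rho$-regular solution of \eqref{bsde} satisfying \eqref{E}. It is the only $\rho$-regular solution that satisfies \eqref{E}. Optimal models exist, and they are exactly the models whose drift is a selection of $\partial g(Z)$. Each of them is equivalent to $P$ and has finite entropy.
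\end{Theorem}

\begin{proof}
By Proposition \ref{verif} and \eqref{moments}, it suffices to construct a $\rho$-regular solution that satisfies \eqref{E}. Put $C=(2+T\|\delta\|_\infty)C_0$.

\step{First step: the quadratic case.}
The result of Briand and Hu gives a solution with $Y\in D_0^{\exp}$. Proposition \ref{verif} applies to it with the infinite modulus. By part 3 and (A3), $Y_t$ has modulus $C_0\rho$. Since $|Y|\le\Lambda$, it follows that $X_t$ has modulus $C\rho$. This settles the quadratic case, which we exclude from now on.

\step{Second step: truncation of the penalty.}
Let $h_n=h$ on $\{|x|\le n\}$ and $h_n=\infty$ elsewhere, and put $g_n=h_n^*$. Then $0\le g_n\le g$. By \eqref{subgrad},
\begin{equation}\label{agree}
g_n=g\ \text{ on }\{|z|\le M\}\qquad\text{whenever }n\ge G(M+1).
\end{equation}
Each $h_n$ satisfies (H) and \eqref{quad}. By the first step, its value process $Y^n$ is part of a solution $(Y^n,Z^n)$ for the generator $g_n$, which is $\rho$-regular with constant $C$. Let $X^n$ be the attached process. Clearly $Y^n$ is nonincreasing in $n$.

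A selection $\eta^n$ of $\partial g_n(Z^n)$ is bounded by $n$. Let $Q^n$ be its model. Apply Proposition \ref{energy} to $h_n$, with $B=[0,T]\times\Omega$. Together with \eqref{Phi}, it gives
\[
|\eta^n|^2\le\Phi(Z^n),\qquad\E_{Q^n}\Big[\int_\sigma^T\Phi(Z^n_s)ds\,\Big|\,\Fc_\sigma\Big]\le K
\]
for all stopping times $\sigma$. Here $\Phi$ and $K$ are built from $g$ and do not depend on $n$. Lemma \ref{transfer} yields
\begin{equation}\label{unif}
\sup_n\E\int_0^T\Phi(Z_s^n)ds<\infty .
\end{equation}

\step{Third step: uniform convergence.}
Fix $M$ with $\eps(M)<\infty$, and let $n'\ge n\ge G(M+1)$. Let $\bar X$ be given by Lemma \ref{regul} for $X^n$ and $h_n$. Put $\bar Y=Y^n+\bar X-X^n-\eps(M)$, so that $Y^n-\eps(M)\le\bar Y\le Y^n$. By \eqref{agree} and $\delta\ge0$,
\[
d\bar Y\ge\big(\delta\bar Y-U+g(\bar Z)\big)dt-\bar Z\cdot dW,\qquad\bar Y_T\le\xi .
\]
Hence, for every $Q\in\Qc$ with bounded drift $\zeta$, the process $S\bar Y+\int S(U+h(\zeta))ds$ is a $Q$-submartingale, and $\bar Y_t\le\Gamma_t(Q)$. Taking the infimum over drifts bounded by $n'$, we obtain
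\[
Y^n-\eps(M)\le Y^{n'}\le Y^n .
\]
Since $\eps_k\to0$, the processes $Y^n$ and $X^n$ converge uniformly in $(t,\omega)$, outside a null set, to continuous processes $Y$ and $X$. These belong to $D_0^{\exp}$, and $Y_t$ and $X_t$ have modulus $C\rho$.

\step{Fourth step: passage to the limit.}
Put $\Delta=\|(X^n-X^{n'})^*\|_\infty$. It\^o's formula gives
\[
\E\int_0^T|Z_s^n-Z_s^{n'}|^2ds\le\Delta^2+2\Delta\,\E\int_0^T\big(g_n(Z_s^n)+g_{n'}(Z_s^{n'})\big)ds .
\]
The quantities $\E\int_0^Tg_n(Z^n_s)ds=\E[X^n_T-X^n_0]$ are bounded, so $Z^n$ converges in $\Hc^2$ to some $Z$. By \eqref{agree}, $g_n(Z^n)\to g(Z)$ in $dt\otimes dP$-measure. Moreover,
\[
0\le g_n(Z^n)\le\eta^n\cdot Z^n\le\Phi(Z^n)^{1/2}|Z^n|.
\]
The right side is uniformly integrable, by the Cauchy--Schwarz inequality, \eqref{unif} and the convergence in $\Hc^2$. So $g_n(Z^n)\to g(Z)$ in $L^1(dt\otimes dP)$, and $(Y,Z)$ solves \eqref{bsde}. Finally, Fatou's lemma gives $\E\int_0^T\Phi(Z_s)ds<\infty$, which implies \eqref{E}.
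\end{proof}

\subsection{BSDE description of the value process}

Condition \eqref{E} does not appear in \cite{FMM}, where it holds automatically. Under the stronger test it can be dropped for every penalty.

\begin{Theorem}\label{unique}
Assume (H), (A1)--(A3) and (T1). Then $(V,Z)$ is the unique $\rho$-regular solution of \eqref{bsde}. An optimal model exists, and every optimal model is equivalent to $P$.
\end{Theorem}

\begin{proof}
By Theorem \ref{exist}, we need only show that every $\rho$-regular solution $(Y,Z)$ satisfies \eqref{E}. We may exclude the quadratic case. Let $\eps_k$, $\Phi$ and $K$ be built from the constant of this solution. By (T1), we have $\sum_{k\ge j}2^k\eps_k\le1/24$ for all large $j\ge k_0$.

Fix such a $j$ and a selection $\eta$. Let $B_j=\{2|Z|\le M_j\}$, and let $Q$ be the model with the bounded drift $\eta\one_{B_j}$. For a stopping time $\sigma$ and $k\ge k_0$, put
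\[
\mu=\E_Q\Big[\int_\sigma^Tg(Z_s)\one_{B_j^c}ds\,\Big|\,\Fc_\sigma\Big],\qquad \nu_k=\E_Q\Big[\int_\sigma^T|Z_s|^2\one_{O_k}(Z_s)ds\,\Big|\,\Fc_\sigma\Big].
\]
The variable $\mu$ is finite, by \eqref{moments} and $dQ/dP\in L^2(P)$. Proposition \ref{energy} and \eqref{ring} give
\begin{equation}\label{nuk}
\nu_k\le4\eps_k(\eps_k+2\mu)\qquad\text{for all }k\ge k_0.
\end{equation}
We first use the levels $k\ge j$. By \eqref{ring},
\[
\mu\le\sum_{k\ge j}2^{k+1}\nu_k\le\tfrac13(\eps_j+2\mu),
\]
so $\mu\le\eps_j$. For $k<j$, \eqref{nuk} now gives $\nu_k\le12\eps_k^2$. Therefore
\[
\E_Q\Big[\int_\sigma^T\Phi(Z_s)\one_{B_j}ds\,\Big|\,\Fc_\sigma\Big]\le3K .
\]
By Lemma \ref{transfer}, $\E\int_0^T\Phi(Z_s)\one_{B_j}ds$ is bounded in $j$. Letting $j\to\infty$ proves \eqref{E}.
\end{proof}

\section{Necessity of the two tests}

In this section $U=0$ and $\delta=0$, so $X=Y$. Suppose that one of the tests fails for some $c$. Then all the $M_k$ are finite. Since $(\rho/c)^*(M)=\rho^*(cM)/c$, we may replace $\rho$ by $\rho/c$ and assume in the proofs that $c=1$. We write
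\[
r_k=\rho^*(M_k).
\]

\subsection{An elementary claim}

Both counterexamples are assembled from one building block. We only use indices $k$ with $M_k>1$. By continuity there is a unit vector $e_k$ with $g(M_ke_k)=2^kM_k^2$. Let $\Nc$ be the standard normal distribution function. Given $0<a\le2^{-k}$ and a time $s$, put
\[
\ell=\frac a{8M_k},\qquad I=[s,s+\ell^2],\qquad\chi=\Nc\big(e_k\cdot(W_{s+\ell^2}-W_s)/\ell\big),
\]
and assume that $I\subset[0,T]$. Let $b$ be an $\Fc_s$-measurable Lipschitz random variable with values in $[0,a]$. We call $-b\chi$ the \emph{elementary claim of type $(k,a)$ with stake $b$}, started at $s$. To measure its regularity we use the seminorms
\[
[F]_u=\sup_{0\le t\le T}\big\|F^{u\one_{[0,t]}}-F\big\|_\infty .
\]

\begin{Lemma}\label{claim}
The value process $Y$ of $\xi=-b\chi$ is part of a solution $(Y,Z)$ of \eqref{bsde}, and it has the following properties.
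\begin{enumerate}
\item $-b\le Y_t\le0$ for $t\ge s$, and $Y_t=-b\chi$ for $t\ge s+\ell^2$.
\item $[Y_t]_u\le[b]_u+8M_k\int_I|u_r|dr$ for all $t$ and $u$.
\item $Y_s\le-b/2-2^{k-6}a^2\one_{\{b=a\}}$.
\item If $b$ is constant, then $Z=0$ outside $I$ and $Y$ is constant on $[0,s]$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Since $\Nc$ is $1$-Lipschitz, $[\xi]_u\le[b]_u+8M_k\int_I|u_r|dr$. So Theorem \ref{exist} applies with the modulus $r\mapsto r$. Part 1 follows from the definition of the value, and part 2 from Proposition \ref{verif}(3). If $b$ is constant, then $Y_t$ is $0$-Lipschitz for $t\le s$. Lemma \ref{lip}, applied on $[0,s]$, gives $Z=0$ there. Together with part 1 this proves part 4.

For part 3, the model $P$ gives $Y_s\le-b/2$. Next take $x'\in\partial g(M_ke_k)$. Then $M_ke_k\cdot x'=2^kM_k^2+h(x')$, so $\theta=2^kM_k/(e_k\cdot x')$ lies in $(0,1]$. The vector $x=\theta x'$ satisfies
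\[
e_k\cdot x=2^kM_k,\qquad h(x)\le\theta h(x')\le2^kM_k^2 .
\]
Let $Q$ have drift $x\one_I$, and put $y=2^kM_k\ell=2^ka/8\le1/8$. Then $\E_Q[\chi|\Fc_s]=\Nc(y/\sqrt2)\ge\frac12+\frac y4$. The penalty is $h(x)\ell^2\le2^ka^2/64$. On $\{b=a\}$ we obtain
\[
Y_s\le\Gamma_s(Q)\le-\frac a2-\frac{2^ka^2}{32}+\frac{2^ka^2}{64},
\]
which is the required bound.
\end{proof}

\subsection{Non-existence of an optimal model}

We place elementary claims on consecutive intervals. An optimal model must bias each of them, and the biases are not square summable. As in Kakutani's theorem on product measures \cite{Kak}, this rules out absolute continuity.

\begin{Theorem}\label{nomodel}
Assume (H), and suppose that (T2) fails. Then there is a bounded $\xi$, with modulus $C\rho$ for some $C>0$, such that the problem with $U=0$ and $\delta=0$ has no optimal model.
\end{Theorem}

\begin{proof}
\step{First step: choice of the stakes.}
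Every tail of $\sum4^kr_k^2$ diverges. We construct numbers $a_k$, for all large $k$, such that
\begin{equation}\label{ak}
0\le a_k\le2^{-k},\qquad\sum_{j\ge k}a_j\le r_k,\qquad\sum_k4^ka_k^2=\infty .
\end{equation}
If $\inf_kr_k>0$, take $a_k=2^{-k}$. Otherwise $r_k\downarrow0$, and we take $a_k=\min(r_k-r_{k+1},2^{-k})$. Only the last property needs proof. If $(2^ka_k)$ were square summable, then for large $k$ we would have $a_k=r_k-r_{k+1}$, and so
\[
2^kr_k=\sum_{i\ge0}2^{-i}\,\big(2^{k+i}a_{k+i}\big).
\]
By Minkowski's inequality $(2^kr_k)$ would have a square summable tail, a contradiction.

Discard the indices with $a_k=0$. Let $\xi_k=-a_k\chi_k$ be elementary claims of type $(k,a_k)$ with stake $a_k$, on consecutive intervals $I_k$ with left endpoints $s_k$. These intervals fit into $[0,T]$ if the first index is large enough. Put $\xi=\sum_k\xi_k$. For every $M\ge0$,
\[
|\xi^u-\xi|\le\sum_{k:M_k\le M}8M_k\int_{I_k}|u_r|dr+\sum_{k:M_k>M}a_k\le8M\|u\|_1+\rho^*(M).
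\]
By \eqref{biconj}, $\xi$ has modulus $8\rho$.

\step{Second step: an optimal model biases every claim.}
Let $(Y^k,Z^k)$ be the solution given by Lemma \ref{claim} for $\xi_k$, and let $v_k$ be the constant $Y^k_{s_k}=Y_0^k$. The processes $Z^k$ have disjoint supports in time. So $\sum_{k\le n}(Y^k,Z^k)$ solves \eqref{bsde} with terminal value $\sum_{k\le n}\xi_k$, and it is regular for the modulus $r\mapsto r$. By Theorem \ref{unique}, the value of $\sum_{k\le n}\xi_k$ at time $0$ is $\sum_{k\le n}v_k$. Since $\xi\le\sum_{k\le n}\xi_k$, we get $V_0\le\sum_kv_k$.

Suppose that $Q\in\Qc$, with drift $\zeta$, is optimal for $\xi$. The computation \eqref{gap}, made for $Y^k$ on $I_k$, gives
\[
c_k:=\E_Q\Big[\xi_k+\int_{I_k}h(\zeta_r)dr\,\Big|\,\Fc_{s_k}\Big]\ge v_k .
\]
On the other hand, $\sum_k\E_Qc_k\le\Gamma_0(Q)\le\sum_kv_k$. Hence $c_k=v_k$, $Q$-a.s., for every $k$. Since $h\ge0$, Lemma \ref{claim}(3) gives
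\begin{equation}\label{bias}
\E_Q[\chi_k|\Fc_{s_k}]\ge\tfrac12+2^{k-6}a_k\qquad Q\text{-a.s.}
\end{equation}

\step{Third step: contradiction.}
By \eqref{ak} there are numbers $w_k\ge0$ with $\sum w_k^2<\infty$ and $\sum w_k2^ka_k=\infty$. By the convergence theorem for $L^2$-bounded martingales, $\sum w_k(\chi_k-\frac12)$ converges $P$-a.s., hence $Q$-a.s. For the same reason $\sum w_k(\chi_k-\E_Q[\chi_k|\Fc_{s_k}])$ converges $Q$-a.s. But the difference of these two series diverges, by \eqref{bias}.
\end{proof}

\subsection{Non-uniqueness of regular solutions}

We start from a process that rises linearly from a negative value to $0$. It satisfies the equation up to an increasing term, which we call its defect. At each stage, elementary claims convert a fraction of the defect into the term $\int g(Z)dt$. When (T1) fails, these fractions are not summable and the defect disappears in the limit. Removing the defect of a subsolution by successive small perturbations is the pattern of convex integration, as in \cite{DLS}. Non-uniqueness among merely bounded solutions is due to \cite{DHB}.

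\begin{Theorem}\label{nonunique}
Assume (H), and suppose that (T1) fails. Then \eqref{bsde} with $\xi=0$, $U=0$ and $\delta=0$ has a $\rho$-regular solution $(Y,Z)$ with $Y$ bounded and $Y_0<0$. In particular $Y$ differs from the value process $V=0$.
\end{Theorem}

\begin{proof}
\step{First step: choice of the scales.}
We construct increasing indices $k_j$ and integer powers $a_j$ of $2$, for $j\ge0$, such that
\begin{equation}\label{aj}
a_j\le\min(r_{k_j},2^{-k_j}),\qquad a_{j+1}\le a_j/32,\qquad a_0^2\le T,\qquad\sum_j2^{k_j}a_j=\infty .
\end{equation}
The numbers $\beta_k=\min(r_k,2^{-k})$ are positive and decrease to $0$, and $\sum2^k\beta_k=\infty$. For each $i$ such that the set $\{k:2^{-i}\le\beta_k<2^{1-i}\}$ is nonempty, let $k(i)$ be its largest element. This set contributes at most $4\cdot2^{k(i)-i}$ to $\sum2^k\beta_k$. So $\sum_i2^{k(i)-i}$ diverges, and it still diverges along some residue class of $i$ modulo $5$. Enumerate the pairs $(k(i),2^{-i})$ in this class and drop finitely many of them. This gives \eqref{aj}.

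\step{Second step: the recursive construction.}
We define finite families $\Jc_j$ of disjoint deterministic intervals, closed on the left and open on the right, each of length $T4^{-j}a_j/a_0$. Each $J\in\Jc_j$ carries an \emph{amount} $A_J\in[0,2a_j]$. It is a Lipschitz random variable, measurable at the left endpoint of $J$. We start with $\Jc_0=\{[0,T)\}$ and the amount $a_0$.

Let $j\ge1$, $J\in\Jc_{j-1}$ and $n_j=2a_{j-1}/a_j$. Form a list $b_1,\dots,b_{n_j}$ by repeating eight times each of the variables
\[
\min\big(a_j,\ (A_J/8-la_j)^+\big),\qquad l=0,\dots,n_j/8-1 .
\]
The $b_i$ lie in $[0,a_j]$ and add up to $A_J$. At most eight of them lie strictly between $0$ and $a_j$. Each is a nondecreasing $\frac18$-Lipschitz function of $A_J$. Their partial sums are $1$-Lipschitz functions of $A_J$, because the complementary sums are nondecreasing too.

Cut $J$ into $2n_j$ equal consecutive intervals $I_1,J_1,\dots,I_{n_j},J_{n_j}$. By \eqref{aj}, their common length $T4^{-j}a_j/a_0$ is at least $a_j^2$. So an elementary claim of type $(k_j,a_j)$ with stake $b_i$, started at the left endpoint $s_i$ of $I_i$, ends within $I_i$. Let $\tilde Y$ be its value process, and call $\Pi_i(t)=\tilde Y_{t\vee s_i}-\tilde Y_{s_i}$ its \emph{gain}. By Lemma \ref{claim}, $|\Pi_i|\le b_i$, and $\Pi_i$ varies only on $I_i$. Put the intervals $J_i$ into $\Jc_j$, with the amounts
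\begin{equation}\label{amount}
A_{J_i}=b_i-\Pi_i(T)\in[0,2b_i].
\end{equation}
These are Lipschitz by Lemma \ref{claim}(2), so the recursion can continue.

The intervals that carry the claims of all stages are pairwise disjoint. Let $Z$ equal the control process of the corresponding claim on each of them, and $0$ elsewhere. Let $Z^n$ be defined in the same way from the stages $j\le n$. Let $\lambda_J$ be the continuous function that is $0$ before $J$, linear on $J$ and $1$ after $J$. Put
\begin{equation}\label{Yn}
Y^n_t=-a_0+\int_0^tg(Z^n_s)ds-\int_0^tZ^n_s\cdot dW_s+\sum_{J\in\Jc_n}A_J\lambda_J(t).
\end{equation}
By \eqref{amount} and induction on $n$, the increment of $Y^n$ over any $J\in\Jc_j$ with $j\le n$ equals $A_J$. In particular $Y_T^n=0$.

Fix $t<T$ and put $J^0=[0,T)$. If $t\in J^{j-1}$, let $i$ be the index with $t\in I_i\cup J_i$ in the subdivision of $J^{j-1}$, and put
\[
I^j=I_i,\qquad J^j=J_i,\qquad\Pi^j=\Pi_i,\qquad\Sigma^j=b_1+\dots+b_{i-1}.
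\]
This deterministic chain of intervals stops at $j$ if $t\in I^j$. We set all later terms equal to zero. Then
\[
Y_t^n=-a_0+\sum_{j=1}^n\big(\Sigma^j+\Pi^j(t)\big)+A_{J^n}\lambda_{J^n}(t),\qquad0\le\Sigma^j\le2a_{j-1},\quad|\Pi^j|\le a_j .
\]
So the $Y^n$ are uniformly bounded and converge uniformly to a continuous adapted process $Y$. It satisfies $Y_0=-a_0$, $Y_T=0$ and
\begin{equation}\label{series}
Y_t=-a_0+\sum_{j\ge1}\big(\Sigma^j+\Pi^j(t)\big),\qquad t<T.
\end{equation}

\step{Third step: the defect vanishes.}
Put
\[
\Delta_j=\E\sum_{J\in\Jc_j}A_J,\qquad N_j=\E\,\#\{J\in\Jc_j:A_J>0\},\qquad\vartheta_j=2^{k_j-6}a_j .
\]
At stage $j$ we have $\E[\Pi_i(T)|\Fc_{s_i}]=-b_i/2-\tilde Y_{s_i}$. By Lemma \ref{claim}(3), this is at least $\vartheta_jb_i\one_{\{b_i=a_j\}}$. Within one interval $J\in\Jc_{j-1}$, the stakes equal to $a_j$ add up to at least $A_J-8a_j\one_{\{A_J>0\}}$. Hence $\Delta_j$ decreases to a limit $\Delta\ge0$, and
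\begin{equation}\label{decr}
\Delta_{j-1}-\Delta_j\ge\vartheta_j\big(\Delta_{j-1}-8a_jN_{j-1}\big)\ge\vartheta_j\big(\Delta_{j-1}-\tfrac14a_{j-1}N_{j-1}\big).
\end{equation}
The number of nonzero stakes in $J$ is at most $A_J/a_j+8\cdot\one_{\{A_J>0\}}$, and a zero stake produces a zero amount. Therefore
\[
a_jN_j\le\Delta_{j-1}+\tfrac14a_{j-1}N_{j-1},
\]
which gives $\limsup_ja_jN_j\le\frac43\Delta$. If $\Delta>0$, then \eqref{decr} yields $\Delta_{j-1}-\Delta_j\ge\vartheta_j\Delta/2$ for large $j$. This is impossible, since $\sum\vartheta_j=\infty$. So $\Delta=0$.

We can now pass to the limit in \eqref{Yn}. The last term tends to $0$ in $L^1$. The $Y^n$ are uniformly bounded submartingales, so $\E\int_0^T(g(Z^n_s)+|Z_s^n|^2)ds$ is bounded in $n$. The $Z^n$ are restrictions of $Z$ to increasing sets of times. By monotone convergence, $Z^n\to Z$ in $\Hc^2$ and $g(Z^n)\to g(Z)$ in $L^1(dt\otimes dP)$. Thus $(Y,Z)$ solves \eqref{bsde} with zero data.

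\step{Fourth step: the solution is $\rho$-regular.}
Fix $u$ and $t<T$, and consider the chain attached to $t$. Put $\alpha_j=[A_{J^j}]_u$ and $w_j=M_{k_j}\int_{I^j}|u_r|dr$. Then $\alpha_0=0$. The Lipschitz properties of the stakes, Lemma \ref{claim}(2) and \eqref{amount} give
\[
[\Sigma^j]_u\le\alpha_{j-1},\qquad\sup_r\,[\Pi^j(r)]_u\le\tfrac14\alpha_{j-1}+16w_j,\qquad\alpha_j\le\tfrac38\alpha_{j-1}+16w_j .
\]
Summing the last inequality, we get $\sum_{j=1}^n\alpha_j\le26\sum_{j=1}^nw_j$ for every $n$.

Given $M\ge0$, let $n$ be the number of indices $j\ge1$ with $M_{k_j}\le M$. The intervals $I^j$ are disjoint, so $\sum_{j=1}^nw_j\le M\|u\|_1$. Hence
\[
\sum_{j=1}^{n+1}[\Sigma^j]_u+\sum_{j=1}^n[\Pi^j(t)]_u\le49M\|u\|_1 .
\]
For the remaining terms of \eqref{series} we use their ranges and \eqref{aj}:
\[
\sum_{j>n+1}[\Sigma^j]_u+\sum_{j>n}[\Pi^j(t)]_u\le4\sum_{j>n}a_j\le5a_{n+1}\le5\rho^*(M_{k_{n+1}})\le5\rho^*(M).
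\]
Thus $|Y_t^u-Y_t|\le49(M\|u\|_1+\rho^*(M))$ for every $M$. By \eqref{biconj}, $Y_t$ has modulus $49\rho$.
\end{proof}

\subsection{Comparison with earlier results}

Three choices of $\rho$ give known results. For $\rho\equiv\infty$, each test is equivalent to \eqref{quad}, and Theorem \ref{unique} is the main theorem of \cite{FMM}. For $\rho\equiv1$, every bounded endowment is admissible and each test is again equivalent to \eqref{quad}. We recover the equivalence, proved in \cite[Theorem 2.2]{DHB}, between \eqref{quad}, attainment and unique bounded solvability. For $\rho(r)=r$, the tests always hold and Lemma \ref{lip} shows that $Z$ is bounded. This is the situation of \cite{CS,CN}, where more general generators are allowed. The theorems above decide the moduli that lie between these extremes.

The tests concern all data with a given modulus. They are not necessary for an individual endowment. Nor do we claim that they are necessary for $V$ merely to solve \eqref{bsde}.

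\subsection{Examples}

Below, $\rho$ is specified near $0$ and extended to a finite modulus. The extension does not affect $\rho^*(M)$ for large $M$.

\begin{Example}[Power penalty]
Let $h(x)=|x|^q/q$ with $1<q<2$, and let $p=q/(q-1)$. Then $m(\lambda)=(p\lambda)^{1/(p-2)}$ for large $\lambda$. For $\rho(r)=r^{2-q}(\log\frac1r)^{-b}$ we have $\rho^*(M)\asymp M^{2-p}(\log M)^{-b/(q-1)}$, so
\[
\rho^*\big(c\,m(\lambda)\big)\asymp\lambda^{-1}(\log\lambda)^{-b/(q-1)} .
\]
There are three regimes.
\begin{center}
\begin{tabular}{l|l|l}
 & optimal model & uniqueness of $\rho$-regular solutions\\\hline
$b>q-1$ & exists and is equivalent to $P$ & holds\\
$(q-1)/2<b\le q-1$ & exists and is equivalent to $P$ & fails for zero data\\
$b\le(q-1)/2$ & does not exist for some data & fails for zero data
\end{tabular}
\end{center}
The exponent $2-q=(p-2)/(p-1)$ is familiar from the regularity theory of superquadratic Hamilton--Jacobi equations \cite{CLP}.
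\end{Example}

\begin{Example}[Almost quadratic penalty]
Let $g(z)=|z|^2\log(e+|z|)$, so that $h(x)\asymp|x|^2/\log|x|$ at infinity. Then $m(\lambda)=e^\lambda-e$ for large $\lambda$. For $\rho(r)=(\log\frac1r)^{-b}$ with $b>0$, we get $\rho^*(c\,m(\lambda))\asymp\lambda^{-b}$. Each test holds if and only if $b>1$. So a logarithmic modulus is enough here.
\end{Example}

\begin{Example}[Almost linear penalty]
Let $h(x)=(1+|x|)\log(1+|x|)-|x|$. Then $g(z)=e^{|z|}-1-|z|$ and $m(\lambda)\sim\log\lambda$. For $\rho(r)=r(\log\frac1r)^b$ with $b>0$, we have $\log\rho^*(M)\sim-M^{1/b}$. Each test holds if and only if $b<1$. So a bounded log-Lipschitz endowment may have no optimal model.
\end{Example}

\section{Appendix}

\subsection{Lipschitz functionals}

The following lemma is a submartingale form of the known link between Lipschitz continuity under shifts and bounded Malliavin derivatives; see \cite{ES,CN}.

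\begin{Lemma}\label{lip}
Let $X=X_0+A-\int Z\cdot dW$, where $Z\in\Hc^2$ and $A$ is adapted and nondecreasing, with $A_0=0$ and $A_T\in L^2$. If every $X_t$ is $M$-Lipschitz, then $|Z|\le M$, $dt\otimes dP$-a.e.
\end{Lemma}

\begin{proof}
Let $s<t$, let $e$ be a unit vector, and put $u=ae\one_{(s,t]}$ with $a>0$. By the Cameron--Martin formula,
\[
\E[X_t^u-X_t|\Fc_s]=\E\Big[X_t\Big(\exp\big(ae\cdot(W_t-W_s)-\tfrac12a^2(t-s)\big)-1\Big)\,\Big|\,\Fc_s\Big].
\]
Divide by $a$ and let $a\to0$. This gives $|\E[X_t(W_t-W_s)|\Fc_s]|\le M(t-s)$, and hence
\[
\Big|\E\Big[\int_s^tZ_rdr\,\Big|\,\Fc_s\Big]\Big|\le M(t-s)+\E\big[(A_t-A_s)|W_t-W_s|\,\big|\,\Fc_s\big].
\]
Let $(t_i)$ be the $n$th dyadic partition of $[0,T]$. On $(t_i,t_{i+1}]$, let $Z^n$ be the conditional expectation, given $\Fc_{t_i}$, of the average of $Z$ over this interval. Then $Z^n\to Z$ in $\Hc^2$, and
\[
\E\int_0^T(|Z_r^n|-M)^+dr\le\|A_T\|_{L^2}\,\big\|\max_i|W_{t_{i+1}}-W_{t_i}|\big\|_{L^2}\longrightarrow0 .\qedhere
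\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{integr}]
If $\rho\equiv\infty$, then (T2) forces \eqref{quad}. Every $Q\in\Qc$ then has finite entropy, and \eqref{entropy} gives the claim.

If $\rho$ is finite, then $(C\rho)^*(M)<\infty$ for large $M$. By \eqref{supconv}, we may assume that $F$ is $M$-Lipschitz and square integrable. For $u$ vanishing after $t$ we have $(\E[F|\Fc_t])^u=\E[F^u|\Fc_t]$, so $\E[F|\Fc_t]$ is $M$-Lipschitz. By Lemma \ref{lip}, $F=\E F-\int_0^TZ\cdot dW$ with $|Z|\le M$. If $Q\in\Qc$ has drift $\eta$, it follows that
\[
\E_Q|F|\le|\E F|+M\sqrt T+M\,\E_Q\int_0^T|\eta_s|ds .
\]
The last term is finite because $h$ is superlinear.
\end{proof}

\subsection{Return to the reference measure}

\begin{Lemma}\label{transfer}
Let $Q\sim P$ have drift $\zeta$, and let $\phi\ge|\zeta|^2$ be progressive. Suppose that $\E_Q[\int_\sigma^T\phi_sds|\Fc_\sigma]\le K$ for all stopping times $\sigma\le T$. Then $\E\int_0^T\phi_sds$ is bounded by a constant that depends only on $K$.
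\end{Lemma}

\begin{proof}
The $Q$-martingale $N=-\int\zeta\cdot dW^Q$ has $\mathrm{BMO}_2(Q)$ norm at most $\sqrt K$, and $dP/dQ=\Ec(N)_T$. By the reverse H\"older inequality \cite[Theorem 3.1]{Kaz}, there are $r>1$ and $c<\infty$, depending only on $K$, such that $\|dP/dQ\|_{L^r(Q)}\le c$. The energy inequalities \cite[Chapter VI]{DM} give $\E_Q(\int_0^T\phi_sds)^j\le j!\,K^j$ for all integers $j\ge1$. Choose $j\ge r/(r-1)$ and apply H\"older's inequality.
\end{proof}

\end{document}
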